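# Approximation of formal variations and optimality conditions for analytic differential-algebraic equations with a regular but possibly uncontrollable linearization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider analytic differential-algebraic equations near an analytic solution, with the initial value fixed. The only structural assumption concerns the linearization along this solution: differentiation must turn its formal adjoint into an explicit ordinary differential equation. The ranks and the index of the nonlinear system may change arbitrarily nearby, and no controllability is required. We prove that every formal series of analytic variations which vanish to a fixed order at the initial time is approximated, to any order and with any finite smoothness, by true solutions. Nondegenerate end conditions are preserved exactly. Consequently, analytic local minimizers satisfy the formal optimality system in the original data, together with a second order condition that includes the abnormal case. Examples show that the multiplier rule fails for data of class $C^\infty$ and for a free initial value.

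**Keywords** Differential-algebraic equation · Optimal control · Formal adjoint · Index change · Artin approximation · Second order condition

## 1 Introduction

We consider optimal control problems on $\mathbb I=[0,1]$ of the form

$$\mathcal J(z)=\mathcal M(z(1))+\int_0^1\mathcal K(t,z(t))\,dt=\min! \tag{1}$$

subject to the differential-algebraic equation (DAE)

$$F(t,z,\dot z)=0 \tag{2}$$

and the boundary conditions

$$z(0)=z_0,\qquad b(z(1))=0. \tag{3}$$

The vector $z\in\mathbb R^n$ collects states and controls. The maps $F$ and $b$ are real analytic, with values in $\mathbb R^m$ and $\mathbb R^{n_b}$, where $n_b=0$ is allowed. The functions $\mathcal M,\mathcal K$ are smooth. If only the states are prescribed at $t=0$, a minimizer is in particular a minimizer of (1)–(3) for its own initial value.

Necessary conditions are known for structured systems of index at most three [7, 14, 22] and for implicit systems under regularity or calmness conditions [8, 19]. The theory for unstructured systems of arbitrary index is due to Kunkel and Mehrmann [17]. They impose constant rank conditions on a derivative array, reduce the index, and apply Ljusternik's theorem. Their conditions involve implicitly defined functions. For linear problems, the relation to the *formal* optimality system, which is written down directly from the data, is studied in [18]. Constant rank conditions also underlie the other established index concepts [10]. Euler–Lagrange-like equations in differential fields are derived in [12].

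Ljusternik's theorem asks for surjectivity at the minimizer only. The rank conditions also concern all nearby points. They imply regularity of the linearization [4], and it is natural to ask whether this regularity alone suffices. The difficulty is visible in

$$\dot z_1=a(t)u^2,\qquad z_1\dot z_2=(t+i)z_2+z_1,\qquad z_1,u\in\mathbb R,\quad z_2\in\mathbb C. \tag{4}$$

The linearization at zero has index one and is uncontrollable. A variation of $u$, however short, changes $z_1$ for all later times and turns the algebraic equation into a stiff differential equation. The inverse of the linearization loses a derivative and has no uniform bounds nearby, so neither the Banach space theory nor the Nash–Moser theory [15] applies.

We show that regularity of the linearization does suffice when the data and the solution are analytic and the initial value is fixed. The main result, Theorem 4, says that under these assumptions nondegenerate formal variations are approximated by true solutions to every order. It is an analogue of Artin's theorem [3] on a whole time interval. The differential approximation theorems in [6] concern power series in $t$ instead. Theorem 15 deduces first and second order optimality conditions in the original data. For (4), these results apply to every analytic $a$, and they fail for some $a\in C^\infty$.

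The central step is to show that the smallest analytic subsystem containing all formal variations has no mode that is both fast and uncontrollable. We use several known ideas: uncontrollable modes as torsion [11], integrability of the corresponding one-forms [2], the rank test of [25], and a finite-dimensional description of arcs as in [9]. Lemma 8 is similar in spirit to [23], and the examples use delayed loss of stability [24].

Section 2 states the hypothesis and the tools we need. Section 3 proves the approximation theorem. Section 4 contains the optimality conditions and the examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $D=d/dt$ and $j^\ell y=(y,\dots,y^{(\ell)})$. Let $\mathcal O$ be the ring of real functions analytic near $\mathbb I$, let $\mathbb M$ be its fraction field, and put $\mathcal O_j=t^j\mathcal O$. For a nonzero Laurent series $c$ in $\varepsilon$, $\operatorname{val}c$ is its lowest exponent and $\bar c$ the corresponding coefficient. We use the same notation for operators with such coefficients. The order of a series in a variable $\tau$ is denoted by $\operatorname{ord}$.

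### 2.2 The linearized equation

Throughout, $z^*\in\mathcal O^n$ solves (2), (3). The linearization along $z^*$ and its formal adjoint are

$$L\zeta=F_{\dot z}\dot\zeta+F_z\zeta,\qquad L^*\lambda=-D(F_{\dot z}^T\lambda)+F_z^T\lambda .$$

**Hypothesis 1** There is a matrix differential operator $R_0$ with coefficients in $\mathcal O$ such that $LR_0$ has positive order and leading coefficient $I_m$.

We let $k-1$ be the order of $R_0$ and put $K=2k+1$.

**Remark 2** By transposition, Hypothesis 1 says that a combination of derivatives of $L^*\lambda=0$ is an explicit ordinary differential equation for $\lambda$.

The hypothesis holds if $L$ can be completed, for instance by prescribing the controls or a feedback, to a square analytic system that is solvable in the sense of [5]. Indeed, such a system is analytically equivalent to $\operatorname{diag}(D-C,ND-I)$ with $N$ strictly triangular [5], and the second block has a differential inverse. This covers the analytic systems of arbitrary index in [17, Sect. 3.1]. The hypothesis also allows rank changes along $z^*$, as in $L=[\,tD\ \ {-1}\,]$.

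Write $LR_0u=f$ as a first order system and transform with its fundamental matrix. This gives an analytic matrix function $\Psi$ and an operator $R$ of order at most $k-1$ such that

$$\dot x=\Psi f\quad\Longrightarrow\quad LRx=f. \tag{5}$$

Hence $Sf=R\int_0^t\Psi f$ is a right inverse of $L$. It maps $\mathcal O_j^m$ into $\mathcal O_{j-k+2}^n$ for $j\ge k$.

### 2.3 Algebraic and analytic tools

**(T1)** The ring of real analytic germs along $\mathbb I\times\{0\}\subset\mathbb R\times\mathbb R^N$ is Noetherian [13] and regular. For a prime ideal $P$, the Jacobian of a generating set has rank $\operatorname{ht}P$ modulo $P$. Any $\operatorname{ht}P$ elements of $P$ attaining this rank generate $P$ after localization at $P$ [21, §30].

**(T2)** A formal power series solution of a finite system of real analytic equations agrees to any prescribed order with a convergent solution [3].

**(T3)** Let $\mathbb F$ be a differential field of characteristic zero with nonzero derivation. Finitely generated torsion-free $\mathbb F[D]$-modules are free, and finite-dimensional modules have a cyclic vector.

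Suppose $\mathbb F=\mathbb A((\varepsilon))$ with $D$ acting on the coefficients. Let $\mathcal L=\sum c_iD^i$ and $s>0$, and let $\mu$ be the least index minimizing $\operatorname{val}c_i-is$. Then $\mathbb F[D]/\mathbb F[D]\mathcal L$ has a direct summand defined by an operator $D^\mu+a_1D^{\mu-1}+\dots+a_\mu$ with $\operatorname{val}a_j>-js$. See [16, Chaps. 5, 6].

**(T4)** Let $\kappa$ be a field of characteristic zero. An operator $\sum_{i\le j}a_iD^i$ on $\kappa[[\tau]]$ with $a_j\ne0$ has index $\max_i(i-\operatorname{ord}a_i)$ [20]. Its kernel has dimension at most $j$, so its range has codimension at most $\operatorname{ord}a_j$.

**(T5)** Let $\Phi$ be a quadratic map into $\mathbb R^d$. If $\lambda^T\Phi$ has negative index at least $d$ for every $\lambda\neq0$, then $\Phi$ has a zero at which its derivative is onto [1, Chap. 20].

## 3 Approximation of formal variations

**Definition 3** A *formal variation* is a series $\hat z=z^*+\sum_{j\ge1}\varepsilon^jz_j$ with $z_j\in\mathcal O_K^n$ that satisfies (2), (3) as a power series in $\varepsilon$. It is *nondegenerate* if the linearization of (2) along $\hat z$ has solutions $\hat\zeta_1,\dots,\hat\zeta_{n_b}\in\mathcal O_K^n[[\varepsilon]]$ such that the determinant of the vectors $b_z(\hat z(1))\hat\zeta_i(1)$ is not the zero series.

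This determinant may vanish at $\varepsilon=0$. Without end conditions, every formal variation is nondegenerate.

**Theorem 4** *Let $F$, $b$ and $z^*$ be analytic, and assume Hypothesis 1. Let $\hat z$ be a nondegenerate formal variation and let $r,N\ge1$. Then for all sufficiently small $\varepsilon>0$ there is a solution $z_\varepsilon\in C^r(\mathbb I,\mathbb R^n)$ of* (2), (3) *with*

$$\Big\|z_\varepsilon-z^*-\sum_{1\le j<N}\varepsilon^jz_j\Big\|_{C^r}=O(\varepsilon^N).$$

The proof occupies the rest of this section.

### 3.1 A normal form

Write the left side of (2) at $z^*+\zeta$ as $L\zeta+Q(\zeta)$. Suppose that $y=(x,w)$, with values in $\mathbb R^p\times\mathbb R^n$, solves

$$\dot x=-\Psi Lw+G(t,j^ky),\qquad G=-\Psi Q(w+Rx). \tag{6}$$

Then $z=z^*+w+Rx$ solves (2), by (5). The function $G$ is analytic and vanishes to second order at $j^ky=0$. The initial condition holds if $j^ky(0)=0$. The end condition becomes an analytic equation in $j^ky(1)$, which we still write as $b=0$.

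Given series $\hat w$ and $\hat x(t_1)$ without constant term in $\varepsilon$, equation (6) has a unique formal solution, obtained by successive integration. We call it *based* if $\hat w\in\varepsilon\mathcal O_K^n[[\varepsilon]]$ and $\hat x(0)=0$. For $\hat w=\varepsilon w$ the based solution is

$$\hat y[w]=\Big(\sum_{d\ge1}\varepsilon^dx_d[w],\ \varepsilon w\Big), \tag{7}$$

where $x_d:\mathcal O_K^n\to\mathcal O_K^p$ is a homogeneous polynomial map of degree $d$. All other based solutions arise by substitution in these maps.

The formal variation in Theorem 4 gives the based solution $\hat y=(0,\hat z-z^*)$, and it suffices to approximate $\hat y$ by solutions of (6).

Expand the determinant of Definition 3 multilinearly in the coefficients of the $\hat\zeta_i$. We obtain $\omega_1,\dots,\omega_{n_b}\in\mathcal O_K^n$ such that the derivatives of $b$ along based solutions, in the directions $\omega_i$, form a matrix $\mathsf J(\varepsilon)$ with $\det\mathsf J\ne0$. We call this property nondegeneracy as well.

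It allows us to restore the end condition after a perturbation of high order. Suppose that a family is congruent modulo $\varepsilon^{2N_1}$ to the based solution with input $\hat w+\varepsilon^{N_1}\sum\beta_i\omega_i$. Along this family,

$$b=\varepsilon^{N_1}\big(\mathsf J(\varepsilon)\beta+O(\varepsilon^{N_1})\big). \tag{8}$$

If $N_1>\operatorname{val}\det\mathsf J$, iteration gives a unique series $\beta=O(\varepsilon)$ with $b=0$.

### 3.2 The ring of variations

The fixed initial value and analyticity enter through the following observation.

Let $\mathbb W$ be the space of smooth functions on $(0,1]$ with finite seminorms $\sup t^{j-2k}|w^{(j)}(t)|$, $j\ge0$. By the recursion, each $x_d$ extends to a continuous polynomial map $\mathbb W^n\to\mathbb W^p$. Its values on $(0,a)$ depend only on the input on $(0,a)$. For every $J\ge K$, the space $\mathcal O_J$ has the same closure in $\mathbb W$ as the smooth functions vanishing near $0$. One inclusion follows by cutting off, the other by polynomial approximation.

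**Lemma 5** *Let $\psi:\mathbb W^n\to C^\infty((0,1])$ be continuous, map $\mathcal O_K^n$ into $\mathcal O$, and preserve vanishing near $0$. If all $\psi[v]$ with $v\in\mathcal O_K^n$ solve one nontrivial homogeneous linear differential equation with coefficients in $\mathcal O$, then they are all zero.*

*Proof* Choose $a$ such that the equation has no singular point in $(0,a]$. If $v$ vanishes near $0$, then $\psi[v]$ solves the equation by density, and hence vanishes on $(0,a]$. By density again, the same holds for $v\in\mathcal O_K^n$. Now use analyticity. □

The polynomial maps $\mathcal O_K^n\to\mathbb M$ form a graded differential domain. Let $A$ be the $\mathbb M$-subalgebra generated by the components of $w,x_1,x_2,\dots$ and their derivatives.

**Lemma 6** *The ring $A$ is a polynomial ring over $\mathbb M$ in countably many variables. No nonzero nonunit $\pi\in A$ divides $D\pi$.*

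*Proof* If $D\pi=a\pi$, then $a\in\mathbb M$, because $D$ preserves the grading. After clearing denominators, Lemma 5 applies to each homogeneous component of positive degree. Thus $\pi\in\mathbb M$.

The components of the $w^{(j)}$ are algebraically independent, since jets at a time $t>0$ are arbitrary. Adjoin the components of $x_1,x_2,\dots$ one at a time. Let $A'$ be the differential polynomial ring obtained so far, and let $f$ be the next component, of degree $d$. Then $Df\in A'$. It suffices to show that $f\in A'$ if $f$ is algebraic over $A'$.

Let $f^j+a_1f^{j-1}+\dots=0$ be the minimal equation. Differentiation gives $Df=Dg$ with $g=-a_1/j\in\operatorname{Frac}A'$. A prime in the denominator of $g$ does not divide its own derivative, so it would also occur in the denominator of $Dg$. Hence $g\in A'$. Its component $g_d$ of degree $d$ satisfies $D(f-g_d)=0$, and so $f=g_d$. □

Let $\pi$ be a prime of $A$, and let $\kappa$ be an algebraic closure of $\operatorname{Frac}(A/\pi A)$. The *Taylor homomorphism at $\pi$* is

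$$A\to\kappa[[\tau]],\qquad a\mapsto\sum_j(D^ja\bmod\pi)\,\tau^j/j!\,. \tag{9}$$

It carries $D$ to $d/d\tau$. By Lemma 6, the order of the image of $a$ equals the multiplicity of $\pi$ in $a$. In particular, (9) is injective.

### 3.3 Uncontrollable modes

Let $\mathcal R_\ell$ be the ring of analytic germs in $(t,j^\ell y)$ along $\mathbb I\times\{0\}$. Equip $\mathcal R=\bigcup\mathcal R_\ell$ with the total derivative $D$. Substitution of (7) defines a differential homomorphism $\mathcal R\to A[[\varepsilon]]$, under which the coefficient of $\varepsilon^d$ is homogeneous of degree $d$.

Its kernel $P$ is a prime ideal. It consists of the analytic relations satisfied by all based solutions, and it contains the equations (6). Put

$$\mathbb F=\operatorname{Frac}(\mathcal R/P)\subset\mathbb K=(\operatorname{Frac}A)((\varepsilon)).$$

Let $d$ denote the differential with $t$ held fixed. Let $\Omega$ be the $\mathbb F$-space generated by the components of all $dy^{(j)}$, modulo the span of $dP$. This is a finitely generated $\mathbb F[D]$-module. We write $T$ for its torsion submodule, and $\bar\Omega$ for its quotient by all $dw^{(j)}$. Let $\theta=(\theta_1,\dots,\theta_q)^T$ be a basis of $T$, with $D\theta=\Gamma\theta$.

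Differentiating (7) in a direction $v\in\mathcal O_K^n$ defines a linear form $\langle\cdot,v\rangle$ on $\Omega$ that commutes with $D$. For $v=w$ it sends $d\phi$ to $E\phi$, where $E=\varepsilon\,\partial/\partial\varepsilon$.

**Lemma 7**

(a) *The components of the $dw^{(j)}$ are linearly independent in $\Omega$. The space $\bar\Omega$ has finite dimension, and $T$ embeds in it.*

(b) *We have $\langle\theta,v\rangle=0$ for all $v$.*

(c) *There is a matrix $\Gamma'$ over $\mathbb K$ with $E\Gamma=D\Gamma'+\Gamma'\Gamma-\Gamma\Gamma'$.*

*Proof* (a) Independence follows from $\langle dw^{(j)},v\rangle=\varepsilon v^{(j)}$. Thus $dw$ generates a free submodule, which meets $T$ trivially.

In $\bar\Omega$ we have $(D-G_x)\,dx=0$, where $G_x=\sum_jG_{x^{(j)}}D^j$ is divisible by $\varepsilon$. Comparing lowest powers of $\varepsilon$ shows that the rows of the square matrix $D-G_x$ are independent over $\mathbb F[D]$. Hence $\bar\Omega$ is a finitely generated torsion module.

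(b) Clear denominators in $\theta_i$ and in an operator $\mathcal L\ne0$ annihilating it. Suppose that $\psi[w;v]$ is the first coefficient of $\langle\theta_i,v\rangle$ that does not vanish identically. Then $\bar{\mathcal L}[w]\,\psi[w;v]=0$. Fix $w$ with $\bar{\mathcal L}[w]\neq0$ and $\psi[w;\cdot]\ne0$. This contradicts Lemma 5.

(c) The exterior derivative $\Omega\to\bigwedge^2\Omega$ is well defined and commutes with $D$. Let $\theta'$ be the contraction of $d\theta$ with $E$. Apply $d$ to $D\theta=\Gamma\theta$, contract, and use (b). This gives

$$D\theta'=(E\Gamma)\theta+\Gamma\theta'.$$

So the components of $\theta'$ are torsion elements of $\mathbb K\otimes\Omega$. Since $\Omega/T$ is free, $\theta'=\Gamma'\theta$ for some $\Gamma'$, and the assertion follows. □

Suppose that $q>0$. Choose $\theta_i=D^{i-1}\theta_1$, where $\theta_1$ is a cyclic vector represented by a form with coefficients in $\mathcal R$. Let

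$$\mathcal L=\sum_{i=0}^qc_iD^i,\qquad c_i\in\mathcal R/P,\quad c_q\ne0,$$

annihilate $\theta_1$. Let $i_0$ be the largest index minimizing $\operatorname{val}c_i$. Thus $\mathcal L$ has $i_0$ slow modes and $q-i_0$ fast ones. For rational $s>0$, put $\chi_s(Y)=\sum\bar c_iY^i$, summed over the indices that minimize $\operatorname{val}c_i-is$. The nonzero roots of $\chi_s$ are the leading coefficients of the rates of size $\varepsilon^{-s}$.

The next lemma will show that the slowest of the fast modes have no turning points.

**Lemma 8** *Every coefficient of $\chi_s$ is divisible by $\bar c_{i_0}$ in $A$.*

*Proof* Fix a prime $\pi$ and apply (9). Put $\mathcal H=\kappa[[\tau,\varepsilon]]$ and $\mathcal D=\mathcal H[D]$. The ring $\mathcal D$ is Noetherian.

Let $\mathcal N=\mathcal D^p/\mathcal D^p(D-G_x)$, and let $\vartheta\in\mathcal N$ be the $dx$-part of $\theta_1$. The $\varepsilon$-power torsion of $\mathcal N/\mathcal D\vartheta$ is killed by some $\varepsilon^j$. Hence

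$$\mathcal D\vartheta\cap\varepsilon^{j+1}\mathcal N\subset\varepsilon\mathcal D\vartheta .$$

Since $\mathcal N/\varepsilon\mathcal N\cong\kappa[[\tau]]^p$, the module $\mathcal N/\varepsilon^{j+1}\mathcal N$ is finitely generated over $\mathcal H$. So a monic operator maps $\vartheta$ into $\varepsilon^{j+1}\mathcal N$. It follows that $\mathcal P\vartheta=0$ for some $\mathcal P\in\mathcal D$ that is monic modulo $\varepsilon$.

By Lemma 7(a), $\mathcal L$ is a right factor of $\mathcal P$ over $\operatorname{Frac}\mathcal H$. After clearing denominators and removing powers of $\varepsilon$,

$$\varphi\mathcal P=\mathcal Q\mathcal L, \tag{10}$$

where $\varphi\in\mathcal H$ and $\mathcal Q,\mathcal L\in\mathcal D$ are nonzero modulo $\varepsilon$. The leading coefficient of $\bar{\mathcal Q}$ has order $\operatorname{ord}\bar\varphi-\operatorname{ord}\bar c_{i_0}$. By (T4), the map $\bar{\mathcal Q}:\kappa[[\tau]]\to\kappa[[\tau]]/(\bar\varphi)$ therefore has rank at least $\operatorname{ord}\bar c_{i_0}$.

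Adjoin a root of $\varepsilon$, so that $s$ may be taken to be an integer, and put $\mathcal H'=\mathcal H[1/\varepsilon]$. By Weierstrass division, $\mathcal H/(\varphi)$ is free over $\kappa[[\varepsilon]]$. Hence

$$\mathcal Q:\mathcal H'\to\mathcal H'/(\varphi) \tag{11}$$

has rank at least $\operatorname{ord}\bar c_{i_0}$ over $\kappa((\varepsilon))$.

For $Y\in\kappa$, let a subscript $Y$ denote the substitution $D\mapsto D+Y\varepsilon^{-s}$. This substitution does not change the rank of (11). Indeed, after extending constants, (11) is a map between finite jets at the roots $\tau_i$ of the Weierstrass polynomial of $\varphi$. On these jets, the substitution is conjugation by the truncated exponentials $\exp(Y\varepsilon^{-s}(\tau-\tau_i))$.

By (10), $\mathcal Q_Y\mathcal L_Y=\varphi\mathcal P_Y$. So $\mathcal L_Y\mathcal H'$ has codimension at least $\operatorname{ord}\bar c_{i_0}$ in $\mathcal H'$. On the other hand, up to a power of $\varepsilon$, the operator $\mathcal L_Y$ is multiplication by $\chi_s(Y)$ plus $O(\varepsilon)$. Solving order by order shows that the codimension is at most $\operatorname{ord}\chi_s(Y)$.

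Thus $\operatorname{ord}\chi_s(Y)\ge\operatorname{ord}\bar c_{i_0}$ for all $Y\in\kappa$, and the same bound holds for each coefficient of $\chi_s$. Since $\pi$ was arbitrary and $A$ is factorial, the lemma follows. □

We now show that integrability would force a turning point.

**Lemma 9** *There are no fast uncontrollable modes, that is, $i_0=q$.*

*Proof* Suppose that $i_0<q$, and put

$$s=\min_{i>i_0}\frac{\operatorname{val}c_i-\operatorname{val}c_{i_0}}{i-i_0}>0.$$

Then $\chi_s$ has lowest term $\bar c_{i_0}Y^{i_0}$. It has a root $\sigma\neq0$, of multiplicity $\mu$, in an algebraic closure $\mathbb A$ of $\operatorname{Frac}A$. By Lemma 8, $1/\sigma$ is integral over $A$. Let $E_0$ be the derivation that multiplies a homogeneous element of $A$ by its degree, extended to $\mathbb A$. It commutes with $D$. Since $\bar c_i$ has degree $\operatorname{val}c_i$, we have $E_0\sigma=-s\sigma$.

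Work with Laurent series over $\mathbb A$ in a root of $\varepsilon$, and write $\mathcal L$ as a polynomial in $D-\sigma\varepsilon^{-s}$. This replaces $\chi_s(Y)$ by $\chi_s(Y+\sigma)$. By (T3), there is a basis in which $\Gamma$ is block diagonal and its first block satisfies

$$\operatorname{tr}\Gamma_{11}=\mu\sigma\varepsilon^{-s}+\text{terms of higher valuation}.$$

Lemma 7(c) holds in this basis with a transformed $\Gamma'$. It gives $E\operatorname{tr}\Gamma_{11}=D\operatorname{tr}\Gamma'_{11}$. The coefficient of $\varepsilon^{-s}$ shows that $\sigma=D\gamma$ for some $\gamma\in\mathbb A$.

By Lemma 6, the constants of $\operatorname{Frac}A$ are real numbers, so those of $\mathbb A$ are complex numbers. The element $E_0\gamma+s\gamma$ is such a constant. After adding a constant to $\gamma$, we may assume $E_0\gamma=-s\gamma$.

Let $\mathrm N$ be the norm of the finite extension of $\operatorname{Frac}A$ generated by $\gamma$ and $\sigma$. For a prime $\pi$, extend (9) in any way to an embedding of this extension into Puiseux series in $\tau$. There are two cases.

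- If $\operatorname{ord}\gamma\ne0$, then $\operatorname{ord}(\gamma/\sigma)=1$, because $\sigma=D\gamma$.
- If $\operatorname{ord}\gamma=0$, then $\operatorname{ord}(\gamma/\sigma)\ge0$, because $1/\sigma$ is integral.

Hence $\mathrm N(\gamma/\sigma)\in A$. This element has degree zero, so it is a unit. Therefore $\operatorname{ord}(\gamma/\sigma)=0$ for every prime and every embedding. The first case never occurs, and $\operatorname{ord}\sigma=0$ always. Then $\mathrm N(\sigma)$ is a unit of $A$. But its degree is negative, a contradiction. □

### 3.4 A reduced system

Slow uncontrollable modes may remain. We account for them by additional parameters in the formal solution.

Since $K>2k$, equation (6) gives an explicit recursion for the Taylor coefficients of a based solution at $t=0$. For $\phi\in\mathcal R$, each Taylor coefficient of $\phi(\hat y)$ is thus a fixed power series in finitely many Taylor coefficients of $\hat w$.

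We say that a statement holds for *generic* based solutions if it holds whenever one fixed nonzero power series $\Theta$ in finitely many of these coefficients does not vanish. If $\phi\notin P$, then $\phi(\hat y)\ne0$ generically. Consequently, any finite set of identities and rank statements over $\mathbb F$ remains valid along generic based solutions.

**Lemma 10** *A nondegenerate based solution with $b=0$ is congruent, modulo any given power of $\varepsilon$, to a generic one with the same two properties.*

*Proof* Let $\Theta$ involve only Taylor coefficients of order less than $J$. By density in $\mathbb W$, we may take the $\omega_i$ in $\mathcal O_J^n$. For large $N_1$, choose $v\in\mathcal O_K^n$ with $\Theta(\hat w+\varepsilon^{2N_1}v)\ne0$. This is possible because translation and rescaling of the variables are injective on power series. Now restore $b=0$ by (8). This does not change $\Theta$. □

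For $i=1,\dots,p$ in turn, select $dx_i,\dots,dx_i^{(\nu_i-1)}$ as long as the selected forms remain independent in $\bar\Omega$. Let $\xi$ collect the corresponding jet coordinates. Then $d\xi$ is a basis of $\bar\Omega$, and we write $D\,d\xi=\Gamma_0\,d\xi$ there.

Put $\mathcal H_{t_1}=\mathbb R[[t-t_1]]((\varepsilon))$. Each element of $\operatorname{Frac}\mathcal O[[\varepsilon]]$ lies in $\mathcal H_{t_1}$ for all but finitely many $t_1$.

**Lemma 11** *Let $\hat y$ be generic. The following holds along $\hat y$ for all but finitely many $t_1$.*

(a) *Over $\mathcal H_{t_1}$, the operator $D-\Gamma_0$ has a right inverse that lowers valuations by a bounded amount.*

(b) *It has solutions $\eta_1,\dots,\eta_q$ over $\mathcal H_{t_1}$ with $\det(\theta_i(\eta_j))\ne0$.*

*Proof* A cyclic vector reduces any square first order system over $\operatorname{Frac}\mathcal O[[\varepsilon]]$ to a scalar operator. Choose $t_1$ where the lowest $\varepsilon$-coefficient of this operator is nonsingular, and solve order by order. This proves (a), for every such system.

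In a basis of $\bar\Omega$ beginning with $\theta$, the system is block triangular. Applying the preceding argument to the second block, we see that every solution of $\mathcal L$ extends to a solution of $D-\Gamma_0$. For (b), it thus suffices to find $q$ independent solutions of $\mathcal L$. The determinant is then their Wronskian.

Let $Z=I+O(\varepsilon)$ be the formal solution of $(D-G_x)Z=0$, $Z(0)=I$. Apply the $dx$-part of $\theta_1$ to its columns, obtaining a row $f$ over $\mathcal O[[\varepsilon]]$. Let $\operatorname{rk}f$ be the dimension of the span of its entries over $\mathbb R((\varepsilon))$. The solutions of $\mathcal L$ in this span form a space of dimension

$$\operatorname{rk}f-\operatorname{rk}\mathcal Lf. \tag{12}$$

Both numbers are ranks of matrices of Taylor coefficients at $0$. These entries are again fixed power series in Taylor coefficients of $\hat w$. Hence (12) has a generic value.

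To compute it, take $\hat w=\varepsilon v$ generic with $\bar c_q[v]\ne0$. By Lemma 9, the lowest $\varepsilon$-coefficient of $\mathcal L$ then has order $q$. So $\mathcal L$ has $q$ independent solutions in a suitable $\mathcal H_{t_1}$. Each extends to a solution of $D-\Gamma_0$, which gives a solution of $D-G_x$, that is, a constant combination of the columns of $Z$. Thus the generic value of (12) is $q$. □

**Lemma 12** *Let $\ell\ge\max(k,\nu_1,\dots,\nu_p)$. There are $\ell_2>\ell_1\ge\ell$, generators $g$ of $P\cap\mathcal R_{\ell_2}$, and $\Delta\in\mathcal R_{\ell_2}\setminus P$ with the following properties. Put $X=(\xi,j^{\ell_1}w)$ and $u=w^{(\ell_1+1)}$.*

(a) *The set $V=\{g=0,\ \Delta\ne0\}$ is defined in $\{\Delta\neq0\}$ by a subfamily of $g$ with a maximal Jacobian minor dividing $\Delta$. The remaining free coordinates include $t,X,u$.*

(b) *In each resulting chart, $j^\ell x$ is a function $\phi(t,X)$. This defines a control system*

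$$\dot X=f(t,X)+\mathsf Bu \tag{13}$$

*with $\mathsf B$ constant. The derivative $f_X$ is the restriction of a matrix $\mathsf A$ over $\mathcal R_{\ell_2}[1/\Delta]$.*

(c) *Along a solution of* (13), *$\phi(t,X)$ is the $\ell$-jet of a function $x$, and $(x,w)$ satisfies the relations $P\cap\mathcal R_\ell$. In particular, it solves* (6).

*Proof* In this proof, differentials include $dt$. Contraction with $D$ annihilates $dP$ modulo $P$ and sends $dt$ to $1$. By Lemma 7(a), the forms $dt,d\xi,dw^{(j)}$ are therefore a basis modulo $dP$. For large $\ell_1$, there are coefficients over $\mathbb F$ with

$$dx^{(j)}=a_j\,dt+a_j'\,dX,\qquad x^{(j+1)}=a_j+a_j'DX\qquad(j\le\ell).$$

The second identity is the contraction of the first.

For large $\ell_2$, these finitely many identities already follow from $P\cap\mathcal R_{\ell_2}$ and its differentials. Apply (T1), completing $t,X,u$ to a set of free coordinates. Let $\Delta$ be the product of the complementary minor and of all denominators that have occurred. This proves (a).

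The first identity gives (b). The second shows that the successive components of $\phi$ are derivatives of one another along (13). The resulting $\ell$-jet is the projection of a point of $V$, which proves (c). □

The Taylor coefficients of these charts have denominators that are powers of $\Delta$, with exponents growing at most linearly in the degree. So the lemma also applies over $\mathcal H_{t_1}$ to perturbations of a generic based solution by sufficiently high powers of $\varepsilon$.

Fix the data of Lemma 12 for some $\ell\ge r+k$. Put $\mathsf B_0=\mathsf B$ and $\mathsf B_{j+1}=D\mathsf B_j-\mathsf A\mathsf B_j$. Choose $\nu$ such that the columns of $\mathsf B_0,\dots,\mathsf B_\nu$ span those of all $\mathsf B_j$ over $\mathbb F$.

**Lemma 13** *Let $\hat y$ be a generic nondegenerate based solution with $b=0$. There is a formal solution $\hat y(c)\in\varepsilon\mathcal O[c][[\varepsilon]]^{p+n}$ of* (6), *with $c\in\mathbb R^q$ and $\hat y(0)=\hat y$, that satisfies $g=0$ and $b=0$, and for which*

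$$[\,\mathsf B_0\ \cdots\ \mathsf B_\nu\ \ \partial_cX\,] \tag{14}$$

*has full row rank at $c=0$.*

*Proof* Apply Lemma 12 a second time, with $\ell_2$ in place of $\ell$. Solutions of this second reduced system satisfy $g=0$.

Let $\hat y_\beta$ be the based solution with input $\hat w+\varepsilon^{N_1}\sum\beta_i\omega_i$. Keep this input and substitute $\xi=\hat\xi_\beta+\varepsilon^{3N_1}\eta$ in the second reduced system. Over $\mathcal H_{t_1}$ we obtain

$$(D-\Gamma_0)\eta=\varepsilon^{N_1-C}\mathcal G(\eta,\beta),\qquad\mathcal G(0,\beta)=0.$$

Here $C$ is independent of $N_1$, and $\mathcal G$ is a power series in $\varepsilon$ with coefficients polynomial in $\eta,\beta$. Scale the $\eta_j$ of Lemma 11 to have nonnegative valuation. For large $N_1$, iteration with the right inverse gives a solution $\eta=\sum c_j\eta_j+O(\varepsilon^{N_1-C'})$ that vanishes at $c=0$.

This yields a formal solution of (6) at $t_1$. By uniqueness, it is the Taylor expansion of the formal solution on $\mathbb I$ with the same input and the same value $x(t_1)$. That solution satisfies $g=0$ by the identity theorem, and it is congruent to $\hat y_\beta$ modulo $\varepsilon^{2N_1}$. Use (8) to determine $\beta(\varepsilon,c)$ with $b=0$. Then $\beta(\varepsilon,0)=0$.

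By Lemma 7(b), $\theta$ annihilates $\partial_\beta\hat y_\beta$. By Lemma 11(b), the matrix $\theta(\partial_c\hat y)$ is therefore invertible at $c=0$ when $N_1$ is large.

Finally, suppose that a row $\psi$ over $\mathbb F$ annihilates all $\mathsf B_j$. Then so does $D\psi+\psi\mathsf A$, and $D(\psi\,dX)=(D\psi+\psi\mathsf A)\,dX$. These forms span a finite-dimensional submodule of $\Omega$, which must lie in $T$. Along a generic $\hat y$, a row annihilating (14) therefore represents a combination of the $\theta_i$ that annihilates $\partial_c\hat y$. It must be zero. □

### 3.5 Construction of true solutions

By Lemma 10, we may assume that Lemma 13 applies. Let $\Delta_1$ be a nonzero maximal minor of (14), multiplied by a power of $\Delta$ to clear denominators. Replace $c$ by $\varepsilon^jc$ with $j$ large. Then, along $\hat y(c)$,

$$t(1-t)\Delta=\varepsilon^{e}\big(\delta(t)+O(\varepsilon)\big),\qquad \Delta_1=\varepsilon^{e_1}\big(\delta_1(t)+O(\varepsilon)\big), \tag{15}$$

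with nonzero $\delta,\delta_1\in\mathcal O$. The reduced system breaks down at the zeros of $\Delta$. We first find a convergent family whose residual vanishes to high order there.

**Lemma 14** *For every $M$ there are an analytic family $y(t,\varepsilon,c)$ and a monic polynomial $W$ in $t$ with coefficients analytic in $(\varepsilon,c)$, defined for small $\varepsilon$ and $|c|\le2$, such that the following holds.*

(a) *We have $y\equiv\hat y(\varepsilon c)$ modulo $\varepsilon^M$. Formulas of the form* (15) *hold along $y$, with exponents and leading terms independent of $M$.*

(b) *Along $y$, $g$ is divisible by $(\varepsilon W)^M$, and $t(1-t)\Delta$ equals $\varepsilon^eW$ times a unit.*

(c) *We have $W(0)=W(1)=0$. The end condition holds for all $c$, and $j^ky(0)=0$ for $c=0$.*

*Proof* Write $\delta$ as a unit of $\mathcal O$ times a monic polynomial $W_0$ whose zeros lie in $\mathbb I$. Weierstrass preparation and division, carried out order by order, give

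$$t(1-t)\Delta(\hat y(c))=\varepsilon^e\hat W\cdot\text{unit},\qquad \hat y(c)=\hat y_0+\hat W^{M+\ell_2}\hat y_1 .$$

Here $\hat W\equiv W_0$ modulo $\varepsilon$ is monic, and $\hat y_0$ is a polynomial in $t$ of degree less than $(M+\ell_2)\deg W_0$. The finitely many coefficients of $(\hat W,\hat y_0)$ form a solution in $\mathbb R[[\varepsilon,c]]$ of

$$g(y_0)\equiv0\ \ (\mathrm{mod}\ W^M),\qquad t(1-t)\Delta(y_0)\equiv0\ \ (\mathrm{mod}\ W),$$

$$W(0)=W(1)=0,\qquad b(j^ky_0(1))=0,\qquad j^ky_0(0)=\sum c_ia_i,$$

where the $a_i$ are auxiliary unknowns. The remainders in the first line are Cauchy integrals around $\mathbb I$. So these equations are analytic in the coefficients near $(W_0,0)$.

By (T2), there is a convergent solution $(W,y_0)$ agreeing with the formal one to any prescribed order. Let $y_1$ be a truncation of $\hat y_1$ of the same order. Put $y=y_0+W^{M+\ell_2}y_1$ and replace $c$ by $\varepsilon c$. This gives (a) and (c).

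The $\ell_2$-jets of $y$ and $y_0$ agree modulo $W^M$. So $g(y)$ is divisible by $W^M$, and by (a) it is divisible by $\varepsilon^M$. Likewise, $t(1-t)\Delta(y)$ is divisible by $\varepsilon^eW$, with quotient $\delta/W_0$ at $\varepsilon=0$. This proves (b). □

*Proof of Theorem 4* Take $M$ large, then $\varepsilon>0$ small, and put $\rho(t,c)=\varepsilon|W|$. The exponents $C,C_1$ below are independent of $M$, and $C$ may increase from one occurrence to the next. Multiplicative constants depending on $M$ are absorbed by decreasing $\varepsilon$, since $\rho=O(\varepsilon)$.

**One step.** Fix $(t_0,c_0)$ with $|c_0|\le1$ and $\rho=\rho(t_0,c_0)>0$. Within distance $\rho$ of this point, $\rho(t,c)$ changes by at most a factor two. Also, $\rho<1-t_0$. By Lemma 14(b),

$$|g(y)|\le\rho^{M-1},\qquad|\Delta(y)|\ge\rho^{C}$$

there. The implicit function theorem gives a chart of $V$ of radius $\rho^C$ near the jet of $y$. In this chart, $f$, $\phi$ and their first two derivatives are bounded by $\rho^{-C}$.

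Take $h=\rho^{C_1}$ so small that $y$ stays well inside the chart on $[t_0,t_0+h]$ and $h\sup|f_X|\le1$. On this interval, the coordinates $X_y,u_y$ of $y$ satisfy (13) and $j^\ell x=\phi(t,X)$ up to errors $\rho^{M-C}$.

We use the following consequence of Taylor's formula and the equivalence of norms on polynomials. Suppose that $\max_{i\le j}|v^{(i)}|\ge a$ at an endpoint of an interval of length $h\le1$, and that $|v^{(j+1)}|\le a'$ on the interval. Then

$$\|v\|_{L^1}\ge\mathrm{const}(j)\;a\,\min(h,a/a')^{j+1}. \tag{16}$$

The zeros of $\delta_1$ have bounded order. By (15) and (16), there is therefore $t_1\in[t_0+h/2,t_0+h]$ with $|\Delta_1|\ge\rho^C$ at $(t_1,c_0)$.

Solve (13) from $X_y(t_0,c_0)$ with control $u_y(\cdot,c_0)+\tilde u$, and put

$$\Phi(\tilde u,c)=X(t_1)-X_y(t_1,c),\qquad \tilde u\in L^\infty .$$

Then $|\Phi(0,c_0)|\le\rho^{M-C}$. The second derivative of $\Phi$ is bounded by $\rho^{-C}$ on a ball of radius $\rho^C$.

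We claim that $\Phi'(0,c_0)$ has a right inverse of norm at most $\rho^{-C}$. Up to an error $\rho^{M-C}$, this derivative can be computed with the matrix $\mathsf A$ evaluated along $y$. Let $\dot\psi=-\psi\mathsf A$ with $|\psi(t_1)|=1$. Then $D^j(\psi\mathsf B)=\psi\mathsf B_j$, and the matrices $\mathsf B_0,\dots,\mathsf B_{\nu+1}$ are bounded by $\rho^{-C}$. By the choice of $t_1$, the product of $\psi(t_1)$ with (14) has norm at least $\rho^C$. Thus (16) gives

$$\|\psi\mathsf B\|_{L^1(t_0,t_1)}+|\psi(t_1)\,\partial_cX_y|\ge\rho^C,$$

and the claim follows by duality.

For large $M$, the contraction principle now gives a zero $(\tilde u,c_1)$ of $\Phi$ within $\rho^{M-C}$ of $(0,c_0)$. By Lemma 12(c), it defines an exact solution of (6) on $[t_0,t_1]$. Its $\ell$-jet is within $\rho^{M-C}$ of that of $y(\cdot,c_0)$, and

$$|c_1-c_0|\le\rho^{M-C}\le(t_1-t_0)\,\varepsilon^N. \tag{17}$$

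If the next step starts at $(t_1,c_1)$, the two solutions have the same $\ell$-jet at $t_1$. Indeed, $X$ is continuous there, and the two charts agree by uniqueness in the implicit function theorem.

**Passage through the singular times.** Fix a small $\rho_0>0$ and start at $(t,c)=(0,0)$. While $\rho<\rho_0$, follow $y$ with $c$ fixed. Whenever $\rho\ge\rho_0$, take one step as above.

There are $O(\rho_0^{-C_1})$ steps, and (17) keeps $|c|\le\varepsilon^N$. We obtain a function $Y_{\rho_0}$ on $\mathbb I$, piecewise of class $C^\ell$, whose $\ell$-jet is within $O(\varepsilon^N)$ of that of $y(\cdot,\varepsilon,0)$, uniformly in $\rho_0$. Its residual in (6) is $O(\rho_0^M)$. It follows $y$ near both endpoints, because $\rho$ vanishes there. So it satisfies both boundary conditions, by Lemma 14(c).

Jumps occur only where a step meets a piece of $y$. There $\rho\le2\rho_0$, so the sum of all jumps is $O(\rho_0^{M-C-C_1})$.

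Let $\rho_0\to0$ with $\varepsilon$ fixed. By the Arzelà–Ascoli theorem, a subsequence of the $(\ell-1)$-jets converges uniformly to the jet of a function of class $C^{\ell-1}$. This function solves (6) and the boundary conditions. It is within $O(\varepsilon^N)$ of the truncation of $\hat y$ in $C^{\ell-1}$. Since $\ell\ge r+k$, the function $z_\varepsilon=z^*+w+Rx$ has the required properties. □

## 4 Necessary conditions

### 4.1 First and second order conditions

Let $z^*$ be a local minimizer of (1)–(3) in $C^r$ for some finite $r\ge1$. Weak and strong local minimizers have this property.

Let $\mathbb Z$ be the space of smooth $\mathbb R^n$-valued functions vanishing near $0$, and put $\mathbb V=\ker L\cap\mathcal O_K^n$. Each $\zeta\in\mathbb Z$ is a $C^\infty$-limit of polynomials in $\mathcal O_{2K}^n$. Hence

$$\zeta-SL\zeta\ \text{ lies in the $C^\infty$-closure of }\mathbb V\quad\text{for all }\zeta\in\mathbb Z. \tag{18}$$

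Let $d_b$ be the codimension of $\{b_z\zeta(1):\zeta\in\mathbb Z,\ L\zeta=0\}$ in $\mathbb R^{n_b}$.

For $\zeta\in\mathbb V$, the equation $\hat z=z^*+\zeta-SQ(\hat z-z^*)$ defines a formal series $\hat z[\zeta]$ of homogeneous polynomial maps. It solves (2), and its terms of positive degree take values in $\mathcal O_K^n$. With an auxiliary variable $\eta\in\mathbb R^{d_b+1}$, expand

$$\Phi(\zeta,\eta)=\big(\mathcal J(\hat z[\zeta])-\mathcal J(z^*)+|\eta|^2,\ b(\hat z[\zeta](1))\big)=\Phi_1+\Phi_2+\cdots$$

into homogeneous parts.

Suppose that the quadratic map $\ker\Phi_1\to\operatorname{coker}\Phi_1$ induced by $\Phi_2$ has a zero $a_0$ with surjective derivative. This includes the case that $\Phi_1$ is onto. Substitute

$$(\zeta,\eta)=\varepsilon(a_0+a')+\varepsilon^2a'',\qquad a'\in\ker\Phi_1,$$

with $a',a''$ in suitable finite-dimensional spaces. Then

$$\varepsilon^{-2}\Phi=\Phi_1a''+\Phi_2(a_0+a')+O(\varepsilon)$$

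has a zero with surjective derivative at $\varepsilon=0$. The formal implicit function theorem gives series $a',a''$ with $\Phi=(-\varepsilon^3,0)$. The corresponding formal variation is nondegenerate, as its derivatives in $a',a''$ show. Theorem 4 with $N=4$ yields admissible $z_\varepsilon\to z^*$ with

$$\mathcal J(z_\varepsilon)\le\mathcal J(z^*)-\varepsilon^3+O(\varepsilon^4),$$

contrary to optimality.

By (18), the cokernel of $\Phi_1$ has dimension at most $d_b+1$. So (T5) gives a covector $(\lambda_0,\beta)\ne0$ that annihilates the range of $\Phi_1$ and whose composition with $\Phi_2$ has negative index at most $d_b$ on $\ker\Phi_1$. The term $|\eta|^2$ forces $\lambda_0\ge0$. If $d_b=0$, then $\lambda_0\ne0$.

The functional $\Xi(\zeta)=\lambda_0\mathcal J'(z^*)\zeta+\beta^Tb_z\zeta(1)$ vanishes on $\mathbb V$. Put $\Lambda=-\Xi\circ S$. By (18), $\Xi+\Lambda\circ L=0$ on $\mathbb Z$. For $f$ vanishing near $0$, integration by parts gives

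$$\Lambda(f)=\int_0^1\lambda^Tf\,dt+\gamma^Tj^kf(1), \tag{19}$$

with $\lambda$ smooth on $\mathbb I$ and $\gamma$ a constant vector. Varying $\zeta$ first in the interior and then at $t=1$ gives the system (20) below.

The quadratic term of $\hat z[\zeta]$ is $-\frac12SF''(\zeta,\zeta)$, where $F''$ is the second derivative of $z\mapsto F(\cdot,z,\dot z)$ at $z^*$. Hence $2(\lambda_0,\beta^T)\Phi_2(\zeta,0)$ is the form (21) below. The index bound passes from $\mathbb V$ to $\mathbb Z\cap\ker L$ by (18), after a small correction within $\mathbb V$ to restore the finitely many linear constraints.

With the derivative array $F_k=(F,DF,\dots,D^kF)$, we have proved the following result.

**Theorem 15** *Let $F$ and $b$ be analytic and $\mathcal M,\mathcal K$ smooth. Let $z^*$ be an analytic local minimizer of* (1)–(3) *in some $C^r$, $1\le r<\infty$, whose linearization satisfies Hypothesis 1. Then there are $(\lambda_0,\beta)\ne0$ with $\lambda_0\ge0$, a function $\lambda\in C^\infty(\mathbb I,\mathbb R^m)$ and a vector $\gamma$ such that, along $z^*$,*

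$$\begin{aligned}
&\text{(a)}\quad \tfrac{d}{dt}(F_{\dot z}^T\lambda)=\lambda_0\mathcal K_z^T+F_z^T\lambda&&\text{on }\mathbb I,\\
&\text{(b)}\quad \lambda_0\mathcal M_z+\beta^Tb_z+\lambda^TF_{\dot z}+\gamma^TF_{k;z}=0&&\text{at }t=1,\\
&\text{(c)}\quad \gamma^TF_{k;\dot z,\dots,z^{(k+1)}}=0&&\text{at }t=1.
\end{aligned} \tag{20}$$

*With $\Lambda$ as in* (19), *the quadratic form*

$$\lambda_0\mathcal J''(z^*)(\zeta,\zeta)+\beta^Tb_{zz}(\zeta(1),\zeta(1))+\Lambda(F''(\zeta,\zeta)) \tag{21}$$

*has negative index at most $d_b$ on*

$$\{\zeta\in\mathbb Z:\ L\zeta=0,\ b_z\zeta(1)=0,\ \mathcal J'(z^*)\zeta=0\}.$$

*If $d_b=0$, in particular if there is no end condition, then one can take $\lambda_0=1$, and* (21) *is nonnegative on this space.*

System (20) contains only the given functions and their derivatives. The state and control components of (20a) are the formal adjoint equation and the stationarity condition. The vector $\gamma$ accounts for the constraints that the DAE itself imposes at the final time.

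### 4.2 Examples

Both examples rest on an estimate of the kind found in [24]. Let $z_1>0$ be constant, and let $z_2$ solve the second equation of (4) on $[-2,2]$. With $H(t)=\exp(-(t+i)^2/(2z_1))$ we have $D(z_2H)=H$. Moreover,

$$\int_{\mathbb R}H\,dt=\sqrt{2\pi z_1},\qquad |H(t)|=\exp\frac{1-t^2}{2z_1}.$$

Integration over $[-2,2]$ gives

$$|z_2(2)|+|z_2(-2)|\ge\sqrt{2\pi z_1}\,\exp\frac{3}{2z_1}-z_1 . \tag{22}$$

So no uniformly small solution has a positive constant $z_1$ on $[-2,2]$.

**Example 16** Consider (4) on $[-3,2]$, with zero initial value and no end condition. The linearization at $z^*=0$ is

$$L(z_1,z_2,u)=(\dot z_1,\,-(t+i)z_2-z_1).$$

Hypothesis 1 holds with $R_0(f_1,f_2)=(f_1,\,-(\dot f_2+f_1)/(t+i),\,0)$, which gives $LR_0=D$ and $K=5$. The rank of $F_{\dot z}$ is not constant near $z^*$, and $u$ does not enter $L$ at all.

Let $a$ be analytic. For every analytic $v$ vanishing to order five at $t=-3$, Theorem 4 gives solutions with $u=\varepsilon v+O(\varepsilon^N)$ and $z_1,z_2=O(\varepsilon^2)$, for any $N\geq2$.

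Now let $a\ge0$ be smooth, nonzero and supported in $(-3,-2)$. By (22), every small solution has $\int au^2\,dt=0$. Thus $z^*=0$ is a local minimizer of $\int au\,dt$. The control component of (20a), with $\lambda_0=1$, would give $a=0$. Hence Theorems 4 and 15 are false for $F\in C^\infty$, although the linearization and the minimizer are unchanged.

**Example 17** Take $a=0$ in (4) on $[-2,2]$, and leave both endpoints free. The data are polynomial and Hypothesis 1 holds. By (22), $z^*=0$ is a local minimizer of $\mathcal J(z)=-z_1(2)$.

However, $\zeta=(1,-1/(t+i),0)$ lies in $\ker L$, and $\mathcal J'(0)\zeta=-1$. Since $L$ is onto, the identity $\lambda_0\mathcal J'(0)+\Lambda\circ L=0$ on all smooth variations forces $\lambda_0=0$ and $\Lambda=0$. So the multiplier rule does not extend to a free initial value.

## 5 Conclusions

For analytic DAEs with fixed initial value, necessary conditions at an analytic minimizer need neither constant ranks nor controllability. Hypothesis 1 on the linearization suffices, because nondegenerate formal variations are then approximated by true solutions to every order. Analyticity of the equation and the fixed initial value cannot be dropped. We have not treated nonanalytic minimizers, pointwise control constraints, or singular points of the adjoint equation.
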